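# Reverse Hashing from a Few Tables: A Short Proof for Modular Sketches

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A reversible sketch records a packet stream without storing its keys, and must later recover the keys that land in heavy buckets. The main result of Schweller et al. [1] is that random modular hashing permits this in roughly $n^{3/q}$ time, where $n$ is the size of the key space and $q$ is the number of words per key. We give a short, complete proof for the same sketch with a different decoder: guess a heavy bucket in $\lceil\log_m n\rceil$ of the $m$-bucket tables, look up each word, and verify. We assume the parameter conditions of [1], namely at most $m^{2/q}$ heavy buckets per table and sufficiently many tables. For heavy buckets independent of the hash functions, the expected time is $n^{3/q}$ up to factors polynomial in the sketch parameters. For the asymptotic parameters of [1], the time is $o(n^{3/q})$ with high probability, simultaneously for every choice of heavy buckets.

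## I. Introduction

High-speed links carry too many flows for a monitor to keep a counter for each one. The k-ary sketch [2] keeps a few hash tables of counters instead, so a flow whose volume changes sharply appears as a heavy bucket in most tables. To act on such a change, an operator needs the key of the flow.

Schweller et al. [1], [3] make the key recoverable by hashing each of its words separately. The central theoretical result of [1] is an efficient solution to the resulting *Reverse Sketch Problem*. It is stated in their Section IV-D and Table II, without a theorem number. Their decoder grows keys one word at a time, attaching to each partial key the vectors of heavy buckets that could explain it. The analysis has four lemmas. The proof of Lemma 3 is deferred to a technical report, and the proof of Lemma 4 treats the heavy buckets as independent of the hash functions.

This raises two questions.

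- Can the result be proved without following partial keys from level to level?
- Does it hold when the heavy buckets depend on the hash functions, as they do in a recorded sketch?

Our starting point is that $\lceil\log_m n\rceil$ bucket indices already contain as many bits as a key. It leads to the following contributions, under the parameter conditions of [1].

- We derive the result from one averaging argument, one binomial estimate and one union bound. There is no induction over words and there are no bucket index matrices.
- For the asymptotic parameters of [1], the same proof removes the independence assumption and lowers the exponent.
- For completeness, we prove the two accuracy theorems that [1] states without proof, with their constants. In the relative change theorem we correct an inverted ratio.

Section II states the main theorem and Section III proves it. Section IV, which is independent of that proof, treats accuracy. Section V discusses related work and Section VI concludes.

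## II. Overview

### A. The Sketch and Modular Hashing

Write $[n]=\{0,\dots,n-1\}$. Logarithms are to base 2 unless marked otherwise. Let $n=N^q$ and $m=M^q$ for integers $2\le M<N$. A key is a string $x=(x_1,\dots,x_q)\in[N]^q$. The sketch has $H$ tables, and table $i$ sends $x$ to the bucket

$$h_i(x)=\big(h_{i,1}(x_1),\dots,h_{i,q}(x_q)\big)\in[M]^q .$$

The functions $h_{i,w}:[N]\to[M]$ are independent. Each is uniformly random, either among all functions or among those with $N/M$ words per value. We use two properties common to both models: each hash value is uniform, and $j$ distinct words all collide with probability at most $M^{1-j}$.

Hashing a word, and operating on a memory cell of $O(\log n)$ bits, take unit time.

### B. Problem Formulation

**The Reverse Sketch Problem** [1]

*Input:* Integers $t\ge1$ and $0\le r<H/2$, the hash functions, and for each table $i$ a set $R_i$ of at most $t$ heavy buckets, listed and marked in the sketch.

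*Output:* All *suspect* keys, meaning those $x$ with $h_i(x)\in R_i$ for at least $K=H-r$ tables $i$.

The analysis in [1] is for suitably chosen parameters. Its conditions, given after its Lemma 3 and in the proof of its Lemma 4, are

$$t\le M^2,\qquad \binom Hr N\le M^K. \tag{1}$$

We allow equality in the second one. Put

$$a=\lceil\log_m n\rceil-1,\qquad \gamma=a/K .$$

Then $M^a<N\le M^{a+1}$. Since (1) gives $N\le M^K$, we have $1\le a<K$.

### C. Main Result

*Theorem 1:* Assume (1), and let $\tau=qH^3t\,n^{(3-\gamma)/q}$. The algorithm GUESS_AND_CHECK below always outputs exactly the suspect keys, using $O(qMN+H)$ cells of working memory. Its running time satisfies the following bounds.

1. If the sets $R_i$ are independent of the hash functions, the expected time is $O(\tau)$.
2. With probability at least $1-qHN^3/\lceil\log n\rceil!$ over the hash functions, the time is $O(\tau\,(\log n)^q)$ for all choices of the sets $R_i$ simultaneously.
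3. Take the asymptotic parameters of [1]: $q=\log\log n$, $m=(\log n)^{\Theta(1)}$ and $H=O(\log n/\log\log n)$. Then the working memory is $O(qn^{1/q})$. Moreover, for some constant $c>0$, with probability $1-n^{-\omega(1)}$ the time is $O(n^{(3-c)/q})$ for all choices of the sets $R_i$ simultaneously.

Part 3 implies the detection bounds in Table II of [1], which are $O(qt\,n^{3/q})$ time and $O(qn^{1/q})$ memory. Part 1 corresponds to the bound $O((q-2)n^{3/q})$ of their Section IV-D, which does not display its dependence on $H$ and $t$. Section III-E returns to those factors.

## III. Reverse Hashing

Suppose we knew the buckets of a key in $a+1$ tables. For each word we would then know a signature with $M^{a+1}\ge N$ possible values, and few of the $N$ words would match it. We do not know the buckets, but if they are all heavy there are only

$$t^{a+1}\le tM^{2a}\le tN^2 \tag{2}$$

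possibilities. It remains to find $a+1$ tables in which the key is heavy.

### A. Choosing the Tables

Arrange the tables on a circle and let $b=\lfloor ar/K\rfloor$. Note that $b\le a$ and $a+b\le aH/K<H$. A *probe* is a starting table together with $a$ of the next $a+b$ tables. There are $P=H\binom{a+b}{a}$ probes.

*Lemma 1:* Every set $J$ of at least $K$ tables contains a probe.

*Proof:* From each member of $J$, walk forward until $a$ further members have been reached. Each of the at most $r$ tables outside $J$ is crossed by exactly $a$ walks. There are at least $K$ walks, so one of them crosses at most $b$ tables outside $J$. The members of $J$ on that walk form a probe. ■

Let $S(J)$ be the probe given by the first such walk. It can be found in $O(H)$ time from the sorted list of $J$.

### B. Algorithm

**GUESS_AND_CHECK.** For each probe $S$, do the following.

1. For each position $w$, distribute the words $z\in[N]$ into an array of $M^{a+1}$ lists according to their *signatures* $(h_{i,w}(z))_{i\in S}$.
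2. For each *guess* $(y_i)_{i\in S}\in\prod_{i\in S}R_i$, let $L_w$ be the list for position $w$ with signature $(y_{i,w})_{i\in S}$, where $y_{i,w}$ is the $w$th word of $y_i$.
3. For each *candidate* $x\in L_1\times\dots\times L_q$ of that guess, compute $J=\{i:h_i(x)\in R_i\}$. Output $x$ if $|J|\ge K$ and $S=S(J)$.

The candidates of a guess are exactly the keys with $h_i(x)=y_i$ for all $i\in S$. By Lemma 1, a suspect key is therefore a candidate of exactly one guess of its probe $S(J)$. So each suspect key is output once, and step 3 rejects all other keys.

### C. Complexity Analysis

*Lemma 2:* We have $P\le H4^a\le HN^2$. Under (1), also $P\le H(H+1)N^{1-\gamma}$.

*Proof:* The first claim follows from $b\le a$ and $2^a\le M^a<N$.

For the second, let $p=K/H$ and $\beta=p^K(1-p)^r$, with $0^0=1$. Since $a=\gamma K$ and $b\le\gamma r$,

$$\binom{a+b}a\beta^\gamma\le\binom{a+b}a p^a(1-p)^b\le1 .$$

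The most likely of the $H+1$ values of a Binomial$(H,p)$ variable is $K$, so $\binom Hr\beta\ge1/(H+1)$. Hence, by (1),

$$\binom{a+b}a\le\beta^{-\gamma}\le\Big(\frac{(H+1)M^K}{N}\Big)^{\gamma}\le(H+1)M^aN^{-\gamma}\le(H+1)N^{1-\gamma}.\qquad ■$$

*Lemma 3:* With probability at least $1-qHN^3/\lceil\log n\rceil!$, every list built in step 1 has fewer than $\log n$ words.

*Proof:* Let $j=\lceil\log n\rceil$. For one probe and one position, the probability that some $j$ words share a signature is at most

$$\binom Nj\,(M^{a+1})^{1-j}\le\frac{N^j}{j!}\,N^{1-j}=\frac N{j!}.$$

Sum over the $q$ positions and the at most $HN^2$ probes. ■

*Proof of Theorem 1, parts 1 and 2:* Correctness was shown above. We store the $q$ arrays of one probe at a time, and $M^{a+1}<MN$, so the working memory is $O(qMN+H)$.

Step 1 costs $O(qHN^2)$ per probe. By (2), a probe has at most $tN^2$ guesses. Each guess and each candidate costs $O(qH)$, where we skip a guess if one of its lists is empty. By Lemma 2, the time spent on everything except candidates is therefore $O(P\cdot qH\cdot tN^2)=O(\tau)$. If each guess has at most $C$ candidates, surely or in expectation, the candidates add $O(C\tau)$ in the same sense.

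For part 1, fix the sets $R_i$. A given key matches a given guess with probability $m^{-(a+1)}\le1/n$, so we may take $C=1$.

For part 2, on the event of Lemma 3 we may take $C=(\log n)^q$. That event does not involve the sets $R_i$, so the bound holds for all of them at once. ■

### D. Asymptotic Parameter Choices

*Proof of Theorem 1, part 3:* Here $M=m^{1/q}=O(1)$, so $t=O(1)$ and the memory is $O(qN)$. Also $a=\Theta(\log n/\log\log n)$, so $\gamma\ge a/H\ge2c$ for some constant $c>0$. The remaining factors in part 2 satisfy

$$qH^3t\,(\log n)^q=2^{O((\log\log n)^2)}=N^{o(1)},$$

because $N=2^{\log n/\log\log n}$. The time is thus $O(N^{3-c})$. Finally, $\lceil\log n\rceil!=n^{\omega(1)}$. ■

This completes the proof of the main theorem.

### E. Comparison with the Word-by-Word Approach

*1) The factors in part 1:* When the heavy buckets are independent of the hash functions, a word-by-word search can also be analyzed briefly. The calculation is essentially that of Lemma 4 in [1]. Counting prefixes in place of bucket index vectors makes their Lemma 3 unnecessary.

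*Proposition 1:* Under (1), if the sets $R_i$ are independent of the hash functions, the suspect keys can be listed in expected time $O(qHn^{3/q})$.

*Proof:* Call a prefix of a key *live* if, in at least $K$ tables, its hash is a prefix of a heavy bucket. Prefixes of live prefixes are live, and the live full keys are the suspects. Store each $R_i$ in a trie, in total time $O(qHtM)=O(qHN^3)$. A depth-first search then spends $O(HN)$ time per live prefix. There are at most $N^2$ prefixes of each length $w\le2$. For $w\ge3$, the expected number of live prefixes is at most

$$N^w\binom Hr\Big(\frac t{M^w}\Big)^K\le N^2\binom Hr\Big(\frac N{M^K}\Big)^{w-2}\le N^2 .\qquad ■$$

*2) Why dependence matters:* Condition (1) alone cannot give time polynomial in $q$, $H$ and $N$ for dependent heavy buckets. Take fully random functions with $N=256$, $M=8$, $H=3$, $r=0$ and $t=1$, and let $R_i=\{h_i(y)\}$ for one key $y$. Independently at each position, another word collides with $y_w$ in all three tables with probability $1-(511/512)^{255}>1/3$. As $q$ grows, the output has size $2^{\Omega(q)}$ with high probability. So part 1 needs its independence hypothesis, and part 2 needs some factor exponential in $q$.

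*3) More heavy buckets:* Apart from the time estimates (2) and the second claim of Lemma 2, the analysis of GUESS_AND_CHECK uses only $n\le m^K$. Under that assumption, for any $t\ge M$, a probe costs $O(qHt^{a+1}(\log n)^q)$ on the event of Lemma 3. Since $P\le H4^a$, the total time is

$$O\big(qH^2t\,(\log n)^q\,n^{\log_m(4t)}\big).$$

For $t=M^2$ and $M\ge8$, the last factor is at most $n^{8/(3q)}$.

## IV. Bounding False Positives and Negatives

The system of [1] checks suspect keys against a second sketch $T$. Its hash functions are independent and 2-universal, so two distinct keys collide in a table with probability at most $1/m$. For a key $x$, the estimate $U^{est}_x$ is the median of

$$e_i=\frac{m\,T[i][h_i(x)]-\sigma}{m-1},$$

where $\sigma$ is the total specified below. Throughout, $0\le\phi\le1$, $0<\delta<1$ and $H=4\log(1/\delta)$. Let $C_i$ be the set of keys other than $x$ that collide with $x$ in table $i$.

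We use the usual median argument. Suppose the tables are independently *bad*, each with probability at most $p=0.225$. Then at least half are bad with probability at most

$$2^H\big(p(1-p)\big)^{H/2}=(0.6975^2)^{\log(1/\delta)}<\delta. \tag{3}$$

To see this, raise each probability to $p$ and sum over the at most $2^H$ outcomes. If fewer than half are bad, any interval containing the estimates of the good tables contains the median.

### A. Absolute Change

Let $U_1,U_2$ be the signals in two time intervals. Put $D[x]=|U_2[x]-U_1[x]|$ and $D=\sum_xD[x]$. Let $T$ be the entrywise absolute difference of their sketches. We allow any $\sigma\in[0,D]$, which covers both $D$ itself and the sum of one table of $T$.

*Theorem 2 (Theorem 2 of [1]):* If $m=8/\epsilon$, then for every key $x$,

$$\Pr\big[\,|U^{est}_x-D[x]|>\epsilon D\,\big]<\delta .$$

In particular, if $D[x]>(\phi+\epsilon)D$ or $D[x]<(\phi-\epsilon)D$, the estimate falls on the wrong side of $\phi D$ with probability less than $\delta$.

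*Proof:* The case $D=0$ is trivial. Let $Z_i=\sum_{y\in C_i}D[y]$. The counter $T[i][h_i(x)]$ differs from $D[x]$ by at most $Z_i$, and $|D[x]-\sigma|\le D$. Thus

$$|e_i-D[x]|\le\frac{mZ_i+D}{m-1}.$$

Call table $i$ bad if $mZ_i>6D$. Since $\mathbb E[mZ_i]\le D$, this has probability at most $1/6$. For $m\ge8$, a good table has error at most $7D/(m-1)\le\epsilon D$, and (3) applies.

For $2\le m\le7$ we have $\epsilon>1$, and the threshold claim is vacuous. The displayed bound also holds. For $m\le 5$, the inequality $Z_i\le D$ bounds every error by $(m+1)D/(m-1)\le\epsilon D$. For $m\in\{6,7\}$, call a table bad if $mZ_i>5D$, which has probability at most $1/5$. A good table then has error at most $6D/(m-1)\le\epsilon D$. ■

### B. Relative Change

Here the values $U_1[x]>0$ are known and $U_2[x]\ge0$. Dividing each update by $U_1[x]$ gives a sketch $T$ of $v_x=U_2[x]/U_1[x]$. The reciprocal ratio is printed in [1], but this is the one that matches their update model and error term. Let

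$$\sigma=D=\sum_xv_x,\qquad W=\Big(\sum_x\frac1{U_1[x]}\Big)\Big(\sum_xU_2[x]\Big).$$

*Theorem 3 (Theorem 1 of [1], with the ratio so corrected):* Let $m=4/\epsilon$. If $v_x>\phi D+\epsilon W$ or $v_x<\phi D-\epsilon W$, then $U_x^{est}$ falls on the wrong side of $\phi D$ with probability less than $\delta$.

*Proof:* By Cauchy–Schwarz, $D\le(\sum_y\sqrt{v_y})^2\le W$. The claim is therefore vacuous unless $W>0$ and $\epsilon<1$, so assume $W>0$ and $m\ge5$.

Call table $i$ bad if $\sum_{y\in C_i}\sqrt{v_y}>\sqrt{\epsilon W}$. This sum has mean at most $\sqrt W/m$, so a table is bad with probability at most $1/(2\sqrt m)<0.225$.

In a good table, $Z_i=\sum_{y\in C_i}v_y\le\epsilon W$. Since $0\le Z_i\le D-v_x$,

$$-\epsilon W\le-\frac D{m-1}\le e_i-v_x=\frac{mZ_i-(D-v_x)}{m-1}\le Z_i\le\epsilon W .$$

Now apply (3). ■

## V. Related Work

Modular hashing, the Reverse Sketch Problem and the fact that the preimage of a tuple of buckets is a Cartesian product are due to Schweller et al. [1], [3]; a journal version is [4]. They consider choosing one heavy bucket in each of the $H$ tables, which gives $t^H$ combinations. Our proof shows that $\lceil\log_m n\rceil$ tables suffice. We know of no earlier bound for this sketch that holds for all heavy sets at once.

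Decoding from a few coordinates that nearly determine the message is Prange's information set method [5]. Choosing those coordinates from cyclic windows or covering systems comes from error-trapping decoding [6], [7], and Lemma 1 is an argument of that kind. Lemmas 2 and 3 use textbook binomial and balls-in-bins estimates. Our contribution is to apply these tools to modular hashing. The Markov-and-median method of Section IV is standard; see Cormode and Muthukrishnan [8].

Other approaches obtain reversibility by changing the sketch. They include deltoids [8], XOR-based hashing [9], Chinese remainder hashing [10] and MV-Sketch [11]. The algebraic schemes [9], [10] also reconstruct keys from tuples of bucket indices. Sequential hashing [12] extends prefixes, as in Proposition 1, using separate tables for each prefix length. In coding terms the problem is list recovery, which is widely used in sparse recovery, for example in [13]. Several of these constructions decode faster, but their guarantees do not apply to the sketch of [1].

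## VI. Conclusion

Under the parameter conditions of Schweller et al., a modular sketch can be reversed by guessing buckets in a few tables and looking up the words. The worst-case analysis needs only one property of the hash functions, that no signature is shared by many words. Because this property does not mention the traffic, for their asymptotic parameters a single random choice of hash functions serves every admissible input with high probability.
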